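# Local optimality under vanishing risk aversion: a turnpike for constant prudence, arbitrary dynamics otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor disregards past gains and maximizes, by backward iteration, the expected utility of future gains plus a terminal payoff. The markets considered are Markovian with finitely many states, are free of arbitrage, and close at an almost surely finite time. For a utility on $\mathbf R$ with constant absolute prudence, the first decision converges geometrically as the horizon grows. If a $C^3$ utility with $U''<0$ has non-constant prudence and its absolute risk aversion vanishes at $+\infty$, then the iteration imitates any continuous map of a cube into its interior, to any accuracy, in a suitable market with one stock.

## 1. Introduction and Summary

An investor trades a bond and $d$ stocks at times $t=0,\dots,T-1$ without frictions or constraints. Write $G_{t,T}(\xi)$ for the discounted gain of a plan $\xi$ after time $t$. Given a concave utility $U$ and a terminal payoff $H$, the plan $\xi^0$ is *locally optimal* if, for every $t$, it solves

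$$\max_\xi E_t[U(H+G_{t,T}(\xi))]\quad\text{subject to}\quad G_{t+1,T}(\xi)=G_{t+1,T}(\xi^0).\tag{1.1}$$

Schäl [15] studied this backward iteration for $U(x)=-(1-x)^2$ and $H=0$, and noted that a general payoff can be included. It gives a consistent plan in the sense of Strotz [16] for an investor whose reference point is current wealth. It is a relative of hedging by sequential regression [8] and of time-consistent mean-variance investment [1], [7]. It also belongs to the state-dependent problems of [4], [14].

The analysis in [15] rests on two facts: the future enters each decision through a single number, and each step is an orthogonal projection. Definition (1.1) makes sense for every concave $U$, so one would like to know which utilities give a stable theory. We use the turnpike property as the test: a remote horizon should not matter for the present decision. Our markets have finitely many states and close at a random time, so the probability that trading lasts until $T$ is exponentially small.

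Let $U$ be $C^3$ with $U''<0$. The answer is expressed by the *absolute prudence* $-U'''/U''$ of Kimball [11].

**(A)** If $U$ is defined on $\mathbf R$ and has constant prudence, the first decision converges geometrically as $T\to\infty$, in every such market (Theorem 3.1). These are the quadratic, the exponential and the linear-plus-exponential utilities.

**(B)** Suppose that the prudence is not constant and that $U''(x)/U'(x)\to0$ as $x\to\infty$. Take any continuous map of a cube into its interior. In a suitable market with one stock, and for a suitable payoff, the rescaled first decisions for the horizons $L,2L,3L,\dots$ follow this map, with an arbitrarily small error in each step (Theorem 5.1). In particular, the multiples of $L$ for which the investor starts long rather than short can be prescribed at will (Corollary 5.3).

Statement (B) covers the logarithm, the power utilities, and arbitrarily small smooth perturbations of the quadratic utility on a bounded interval. Among utilities on $\mathbf R$ whose risk aversion vanishes at $+\infty$, the turnpike property therefore *characterizes* constant prudence. The dividing line is not time consistency, since the quadratic and the linear-plus-exponential investors are time inconsistent too.

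If, in addition to the hypotheses of (B), $U$ is defined on $\mathbf R$ with $\inf U'>0$ and bounded risk aversion, the long-short pattern can be prescribed even with $H=0$ (Theorem 6.1). The assumption on risk aversion in (B) cannot be omitted (Proposition 7.1). The markets we construct depend on $U$, are large, and contain extreme returns, and the oscillating positions are small. Nothing is claimed about typical markets.

The model for (B) is the theorem of Boldrin and Montrucchio [5] that any smooth map is the optimal policy of some concave growth problem. There the objective is designed for the map. Here the utility is given, and only the market and the payoff are chosen. Irregular behaviour under time inconsistency is known in other models. Nutz and Zhang [13] give a stopping problem with no time-homogeneous equilibrium, Cao and Wang [6] find a two-cycle of policy iteration, and Battaglini [2] constructs chaotic equilibria in a political economy. These works do not classify the preferences for which backward iteration is stable. The utilities in (A) belong to Bell's one-switch family [3].

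The mechanism is as follows. The linearization of each step of (1.1) is a projection for an inner product weighted by $-U''$. Under constant prudence all steps use the same inner product. Otherwise two different weightings are available, and switching between them according to the news amplifies small perturbations. Section 4 turns this into a calculus for approximating functions, and Section 5 realizes the calculus in a market.

## 2. The financial market model

Let $\{X_t\}$ be a Markov chain with finitely many states and transition matrix $(p_{ij})$. Each possible transition carries a **return vector** $r_{ij}\in\mathbf R^d$, and we put $R_{t+1}:=r_{X_tX_{t+1}}$. The discounted prices satisfy $S^k_{t+1}=S^k_t(1+\beta R^k_{t+1})$, where $\beta>0$ is small enough to keep them positive. We describe a portfolio $\xi_t$ by the **position** $\vartheta_t^k:=\beta\xi_t^kS_t^k$. Its gain is $\vartheta_t^\top R_{t+1}$, so $\beta$ plays no further role.

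**Definition 2.1.** *The model is a **finite market** if:*

(1) *The states are divided into open and closed ones. A closed state $i$ has $p_{ii}=1$ and $r_{ii}=0$, and a closed state can be reached from every state.*

(2) *There is a transition matrix $(q_{ij})$ with the same zero entries as $(p_{ij})$ such that $\sum_jq_{ij}r_{ij}=0$ for all $i$.*

Property (2) is absence of arbitrage. The **closing time** $\tau$, the first visit to a closed state, has a geometric tail under both $p$ and $q$. From (2) we also get

$$\max_j|\vartheta^\top r_{ij}|\le C\max_j(\vartheta^\top r_{ij})^-,\tag{2.1}$$

where $j$ runs over the successors of $i$. Positions at $i$ are taken in the linear span $\mathcal L_i$ of the $r_{ij}$. The letter $C$ denotes constants that may change from line to line.

A **utility** is a function $U\in C^3(I)$ with $U''<0$, where $I$ is $\mathbf R$ or an open half-line unbounded above. It need not be increasing, and we set $U=-\infty$ outside $I$. A **payoff** is a map $h$ from the states to $I$.

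**Definition 2.2.** *Fix $T$ and an initial state. Put $W_T:=h(X_T)$ and $W_t:=\vartheta_t^\top R_{t+1}+W_{t+1}$. The plan is **locally optimal** if each $\vartheta_t$ maximizes*

$$\vartheta\mapsto E_t[U(\vartheta^\top R_{t+1}+W_{t+1})]$$

*with a finite value. Its first decision, for the initial state $i$, is denoted by $\vartheta^T(i)$.*

By strict concavity there is at most one such plan, and $\vartheta_t=\vartheta^{T-t}(X_t)$. In Sections 5 and 6 we use:

**Condition 2.3.** $U''(x)/U'(x)\to0$ *as* $x\to\infty$.

It holds whenever the relative risk aversion $-xU''(x)/U'(x)$ stays bounded as $x\to\infty$.

## 3. Constant prudence

**Theorem 3.1.** *Let $U$ be a utility on $\mathbf R$ with constant prudence. In every finite market and for every payoff $h$, the locally optimal plan exists for all $T$, and*

$$|\vartheta^T(i)-\vartheta^\infty(i)|\le C\rho^T$$

*for some $\rho<1$. The limit $\vartheta^\infty$ does not depend on the values of $h$ at open states.*

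**Proof.** If the prudence is zero, $U$ is quadratic. If it equals $\alpha\ne0$, we replace $U(x)$ by $U(x/\alpha)$ and $h$ by $\alpha h$. Up to a positive affine transformation we then have $U(x)=cx-e^{-x}$ with $c\in\mathbf R$.

*a) Reduction.* For a bounded random variable $W$, define $y$ by $U'(y)=E[U'(W)]$. In both cases

$$E[U'(W+x)]=U'(y+x)\ \text{ for all }x,\qquad E[U''(W)]=U''(y).\tag{3.1}$$

For a vector $y$ indexed by the states, let $\Theta_i(y)\in\mathcal L_i$ maximize $\sum_jp_{ij}U(y_j+\vartheta^\top r_{ij})$. This function is coercive on $\mathcal L_i$ by (2.1), and its Hessian is negative definite. Hence $\Theta$ is well defined and smooth. Put $g_{ij}:=\Theta_i(y)^\top r_{ij}$ and define $\Phi(y)$ by

$$U'(\Phi_i(y))=\sum_jp_{ij}U'(y_j+g_{ij}).$$

By (3.1), $\vartheta^{T+1}=\Theta(\Phi^T(h))$. At closed states $\Phi_i(y)=y_i$.

*b) The derivative of $\Phi$.* By (3.1), the numbers

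$$\tilde p_{ij}:=p_{ij}\,U''(y_j+g_{ij})/U''(\Phi_i(y))$$

form a transition matrix. Differentiating the definition of $\Phi$ and the first-order condition in a direction $\dot y$ gives

$$\dot\Phi_i=\sum_j\tilde p_{ij}(\dot y_j+\dot g_{ij}),\qquad\sum_j\tilde p_{ij}(\dot y_j+\dot g_{ij})\dot g_{ij}=0.$$

This is the projection structure of [15, Proposition 5.5], now for $\tilde p$. It implies

$$\dot\Phi_i^2\le\sum_j\tilde p_{ij}\,\dot y_j^2.\tag{3.2}$$

*c) Along orbits starting in a bounded set, $\tilde p_{ij}\ge p_{ij}/C$.* In the quadratic case $\tilde p=p$. In the other case put $A_i^T:=\exp(-\Phi_i^T(y))$, so that

$$A_i^{T+1}=\sum_jp_{ij}A_j^Te^{-g_{ij}}.$$

Jensen's inequality gives $\log A_i^{T+1}\ge\sum_jq_{ij}\log A_j^T-C$ at open states. Since $\tau$ has a finite mean under $q$, we obtain $A^T\ge1/C$ for all $T$. The recursion and (2.1) now give

$$|g_{ij}|\le C(1+\log^+A_i^{T+1}).$$

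Comparing the optimal position with $\vartheta=0$, we find at open states

$$A_i^{T+1}\le\sum_jp_{ij}A_j^T+C(1+\log^+A_i^{T+1}).$$

Since $\tau$ has a finite mean under $p$, the number $a_T:=\max_{t\le T,\,i}A_i^t$ satisfies $a_T\le C(1+\log^+a_T)$. Thus the $A^T$ and the $g_{ij}$ are bounded, which proves c).

*d) Conclusion.* By c), a chain moving with the matrices $\tilde p$ is still open after $T$ steps with probability at most $C\rho^{2T}$, for some $\rho<1$. Let $y$ and $y'$ agree at closed states. Iterating (3.2) and integrating along the segment between them gives

$$|\Phi^T(y)-\Phi^T(y')|\le C\rho^T|y-y'|.$$

The choice $y=h$, $y'=\Phi(h)$ proves geometric convergence. The choice of two payoffs proves the last assertion. □

## 4. The linearized iteration

In Sections 4 to 6 the prudence is not constant. Fix $z_+,z_-\in I$ at which it takes different values, and $z_0\in I$ with $U'''(z_0)\ne0$. Fix $\eta>0$ with $\min(z_+,z_-,z_0)-5\eta\in I$. The letter $\sigma$ denotes a sign $\pm1$.

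The function $x\mapsto U''(z_++x)/U''(z_-+x)$ has a nonzero derivative at $0$. Hence there is $e_0\in(0,\frac12)$ with the following property. For each $e\in\{0,\pm e_0\}$ there are $x(e)\in[-\eta,\eta]$ and $\omega(e)>0$, with $x(0)=0$, such that

$$\frac{U''(z_\sigma+x(e))}{U''(z_\sigma)}=\omega(e)(1+e\sigma),\qquad\sigma=\pm1.\tag{4.1}$$

We also put $\psi(u):=U'(z_0)-U'(z_0+u)$ for $|u|\le\eta$. Then $\psi(0)=0$, $\psi'>0$ and $\psi''(0)\ne0$.

In the next definition, $\sigma$ records whether wealth is near $z_+$ or $z_-$, and $D$ is its first-order deviation.

**Definition 4.1.** *A **circuit** with input $y\in\mathbf R^n$ is a finite rooted tree in which every vertex carries a random pair $(\sigma,D)$.*

*At a **constant leaf** the pair is a given constant. At an **input leaf** with label $i$, the sign $\sigma$ is fair and $D=\sigma y_i$.*

*An inner vertex has probabilities $a_j>0$ and returns $r_j\in\mathbf R$ for its children, and a position $u$. Its pair is obtained by drawing a child $j$ and adding $ur_j$ to the second component of that child's pair.*

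*At a **passive** vertex, $u$ is a given constant. At an **active** vertex, the $r_j$ are not all zero, parameters $e\in\{0,\pm e_0\}$ and $b\in\{0,1\}$ are given, and $u$ solves*

$$E[(1+e\sigma)\,r\,D]+b\,\psi(u)=0,\tag{4.2}$$

*where $r$ is the return of the child drawn. For $b=0$ the last term is absent. For $b=1$ we require a solution with $|u|<\eta$.*

The **triple** of a vertex is $(k,\mu,g):=(E[\sigma],E[D],E[\sigma D])$. In terms of the triples of the children, the left side of (4.2) is

$$\sum_ja_jr_j\{\mu_j+eg_j+(1+ek_j)r_ju\}+b\,\psi(u).\tag{4.3}$$

Its slope in $u$ is at least $\frac12\sum_ja_jr_j^2>0$. So the position and the triple of a vertex depend only on the triples of its children, and they do so continuously. The number $k$ does not depend on $y$.

A function $F$ on a compact set is **computable** if some circuit is defined for all inputs $y$ in that set and has the root triple $(0,0,F(y))$. Coordinates and constants are computable. Passive vertices with $u=0$ give convex combinations, and substituting circuits for input leaves gives compositions.

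A **reset** with parameter $e$ is an active vertex with one child, $r=1$ and $b=0$. It leaves $k$ and the covariance $c:=g-k\mu$ unchanged, and it produces the mean

$$\mu=-\frac{ec}{1+ek}.\tag{4.4}$$

In particular, a reset with $e=0$ turns $(0,\mu,g)$ into $(0,0,g)$.

**Lemma 4.2.** *For every $\Lambda>0$, the function $y\mapsto\Lambda y$ is computable on every compact subset of $\mathbf R$.*

**Proof.** We can mix with the constant $0$, so it suffices to obtain arbitrarily large $\Lambda$.

Take the tree of paths of a symmetric random walk with steps $\pm N^{-2}$. The walk starts at $0$ and is stopped at $\pm1$ or after $2N^3$ steps. Attach an input leaf to each path that ends at $0$. To a path ending at $k\ne0$, attach a mixture of constant leaves with $D=0$ and $E[\sigma]=k$. Then the first component of every triple is the current location of the walk.

Let each upward step lead first to a reset with $e=-e_0$, and each downward step to a reset with $e=e_0$. Consider a branching vertex, and mark the quantities at its two resets by $\pm$. By the decomposition of covariance and (4.4),

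$$c=\frac{c_++c_-}2+\frac{\mu_+-\mu_-}{2N^2}=\frac12\sum_\pm c_\pm\Big(1+\frac{e_0}{N^2(1\mp e_0k_\pm)}\Big).$$

Both brackets are at least $1+e_0/(2N^2)$. We have $c=y$ at input leaves and $c=0$ at the ends of the other paths. So the root has $c=\Lambda y$ with

$$\Lambda\ge\Big(1+\frac{e_0}{2N^2}\Big)^{2N^3}\Big(\frac1{2N^3+1}-2e^{-N/4}\Big).$$

The second factor bounds the probability of ending at $0$ from below. Indeed, $0$ is the most likely endpoint of the unstopped walk, and Hoeffding's maximal inequality bounds the probability of reaching $\pm1$. The right side tends to infinity with $N$. A final reset with $e=0$ gives the triple $(0,0,\Lambda y)$. □

**Proposition 4.3.** *For compact $K\subset\mathbf R^n$, the computable functions are dense in $C(K)$.*

**Proof.** Consider an active vertex with $e=e_0$ and three children. One is an input leaf, with probability $a$ and return $1$. The others are the constant leaves $(\pm1,0)$, with probabilities $(1-a)/2$ and returns $\pm\sqrt{a/(1-a)}$. Then $k=0$ and

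$$a(e_0y+2u)+b\,\psi(u)=0,\qquad g=ay+\sqrt{a(1-a)}\,u.$$

After a reset with $e=0$, the circuit computes $g$.

For $b=0$ we have $u=-e_0y/2$, so $g$ is a negative multiple of $y$ if $a$ is small. With Lemma 4.2, this shows that the computable functions on $K$ form a vector space.

For $b=1$, the circuit computes near $0$ a $C^2$ function $\varphi$ with $\varphi(0)=0$ and $\varphi''(0)\ne0$. Uniformly on compact sets,

$$\frac{\varphi(ty)+\varphi(-ty)}{t^2\varphi''(0)}\to y^2\qquad(t\to0).$$

Thus the uniform closure of the computable functions is closed under squaring, and so it is an algebra. The Stone–Weierstrass theorem completes the proof. □

Obtaining squares from a non-affine function in this way is a familiar device for neural networks (see [10]).

## 5. Non-constant prudence

Put $K:=[-1,1]^n$.

**Theorem 5.1.** *Let $U$ be a utility with non-constant prudence that satisfies Condition 2.3. Let $f:K\to\operatorname{int}K$ be continuous and let $\varepsilon>0$. Then there are a finite market with one stock, open states $1,\dots,n$, numbers $L\in\mathbf N$ and $\lambda>0$, and payoffs $h_y$ $(y\in K)$ that agree at all closed states, with the following property.*

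*For each payoff $h_y$, the locally optimal plans from the states $1,\dots,n$ exist for all horizons $mL$. The vectors*

$$y^{(0)}:=y,\qquad y^{(m)}:=\lambda^{-1}\big(\vartheta^{mL}(1),\dots,\vartheta^{mL}(n)\big)$$

*lie in $K$, depend continuously on $y$, and satisfy*

$$|y^{(m+1)}-f(y^{(m)})|\le\varepsilon\qquad\text{for all }m\ge0.$$

We first construct the market. The proof follows Lemma 5.2.

**The circuits.** By Proposition 4.3, choose $n$ circuits that compute close approximations to the functions $f_i(2y)$ on $\frac12K$. Modify them as follows.

(C1) Replace each input leaf by a passive vertex with position $B$. Its children are that input leaf, with probability $\frac12$ and return $1$, and the constant leaves $(\pm1,0)$, each with probability $\frac14$ and return $-1$. The new triple is $(0,0,y_i/2)$, whatever $B$ is.

(C2) Above each root put a reset with $e=e_0$, and above that a reset with $e=0$. The triple is restored, and the position of the new root is $e_0$ times the computed value.

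(C3) Subdivide every edge by one or more **links**, so that all leaves of all $n$ circuits have the same depth $L$. A link is a passive vertex with one child, $r=1$ and $u=0$. The first part of a subdivided edge keeps its probability and return.

The circuits now compute a map $F$ on $K$. We may assume $|F-f|\le\varepsilon/2$ and $F(K)\subset\operatorname{int}K$. Write $u_v(y)$ for the position at the vertex $v$.

A **passage** is a path from a root to an input leaf. The passages from a given root have total probability at most $\frac12$. The other positions do not depend on $B$, so we can fix $B$ such that

$$\sum u_v(y)\,r\ge1\quad\text{along every passage, for all }y\in K.\tag{5.1}$$

Put $B_1:=1+\max_{v,y}|u_v(y)|$.

Each vertex gets an **offset** $x_v$. An active vertex has $x_v=x(e)$, a link has the offset of its parent, and all other vertices have offset $0$. For a link with child $j$ put $\pi_v:=x_v-x_j$, and otherwise put $\pi_v:=0$. Then on every edge

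$$x_v=\pi_vr_j+x_j.\tag{5.2}$$

**The market.** Let $\kappa>0$ be small. From now on, constants and $O$-terms depend only on $U$ and the circuits, and not on $\kappa$, $y$ or the horizon. By Condition 2.3, choose $M\ge z_0$ such that $[M-\kappa^{-4},\infty)\subset I$ and $|U''/U'|\le\kappa^6$ on this interval. Then

$$\big|\log\big(U'(M+x)/U'(M)\big)\big|\le\kappa^6|x|\qquad\text{for }x\ge-\kappa^{-4}.\tag{5.3}$$

The inner vertices are the open states, and each input leaf with label $i$ is identified with the root of circuit $i$. A constant leaf $(\sigma,D)$ is a closed state with payoff $z_\sigma+\kappa D$.

We specify weights first and normalize them afterwards. The edges of the circuits are the **main edges**. They keep their returns $r_j$ and have weights $a_j$, except that an edge into a constant leaf has the additional factor $\nu_\sigma:=1/|U''(z_\sigma)|$. Each open state $v$ also gets the following **side edges**, each leading to a closed state of its own.

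* If $v$ is passive, define its **target** $\bar\vartheta_v:=\pi_v+\kappa u_v$, and choose a sign $s$ with $s\bar\vartheta_v\le0$. Add a **spring** with weight $\kappa^2$, return $s\kappa^{-3}$ and payoff $z_0-s\kappa^{-3}\bar\vartheta_v\ge z_0$. Put $\gamma_v:=s\kappa^{-1}U'(z_0)$.

* If $v$ is active with $b=1$, add a spring with weight $\kappa^2\omega(e)$, return $\kappa^{-1}$ and payoff $z_0$. For every active $v$ put
$$\theta_v:=E[r\,\nu_\sigma U'(z_\sigma+x_v)],\qquad\gamma_v:=\theta_v+b\,\kappa\,\omega(e)U'(z_0).$$
The expectation is taken in the circuit and does not depend on $y$.

* In all cases add two **levers** with returns $\pm\kappa^{-3}$, payoff $M$ and weights $\kappa^2c_\pm/|U'(M)|$. Here $c_\pm\in[1,C]$ are chosen so that
$$(c_+-c_-)\operatorname{sgn}U'(M)=-\kappa\gamma_v.$$

The investor is almost risk neutral near $M$, so the levers add an almost constant term to the first-order condition. They also give returns of both signs, which ensures property 2.1(2).

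Let $Z_v$ be the total weight of all paths from $v$ to a closed state, with $Z=1$ at closed states. It is finite, because the passages have total weight at most $\frac12$. The transition probabilities are

$$p_{vj}:=\text{weight}(v,j)\,Z_j/Z_v.$$

Since $k=0$ at all roots and input leaves, a path through the joined circuits that starts at a root ends with either sign with probability $\frac12$. Hence, for the root $i$,

$$Z_i=\tfrac12\nu_++\tfrac12\nu_-+Z_i'+Z_i'',\tag{5.4}$$

where $Z_i'=O(\kappa^2)$ comes from the springs and $Z_i''=O(\kappa^2/|U'(M)|)$ from the levers.

Finally, split the root $i$ into four copies with identical outgoing transitions. They are entered in the proportions of the four terms in (5.4), and their payoffs under $h_y$ are

$$z_++\kappa y_i,\qquad z_--\kappa y_i,\qquad z_0,\qquad M.$$

Any copy serves as the state $i$ of the theorem. At the other open states put $h_y=z_0$. These values are never used, since a chain started at a root is, at time $mL$, either closed or at a root.

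With these definitions, $Z_v$ times an expectation from $v$ is a weighted sum over paths. A path that is still open at the horizon carries the appropriate term of (5.4) as its last factor.

**One step of the iteration.** Fix a horizon $mL$, and write each decision at a state $v$ as $\pi_v+\kappa u$. Call a collection of decisions **tame** if:

(T1) $|u|\le B_1$ for each of them;

(T2) the payoff of each spring plus the gain on that spring lies in $[z_0-\eta,z_0+\eta]$;

(T3) $\sum ur\ge0$ along each complete passage.

Given the decisions from some time on, we define a pair $(\sigma,D)$ at the current state $v$ as in Definition 4.1. We follow the main edges with probabilities $a_j$, use the actual values of $u$, and stop at a constant leaf or at the horizon. At the horizon a root counts as an input leaf. By (5.2), the wealth on these paths, seen from $v$, is exactly

$$z_\sigma+x_v+\kappa D.\tag{5.5}$$

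The weight of such a path is its probability times $\nu_\sigma$. The law of $(r,\sigma)$ is the same as in the circuit.

**Lemma 5.2.** *Let $\kappa$ be small, and suppose that all decisions after a visit to $v$ are tame. Let $\Psi(\vartheta)$ be $Z_v$ times the derivative of the objective in Definition 2.2 at this visit.*

(a) *If $v$ is passive and $|t|\le\eta$, then*
$$\Psi(\bar\vartheta_v+\kappa^3t)=-\kappa^{-1}s\,\psi(st)+O(1).$$

(b) *If $v$ is active and $|u|\le B_1$, with $|u|\le\eta$ in case $b=1$, then*
$$\Psi(\kappa u)=-\kappa\,\omega(e)\big\{E[(1+e\sigma)rD]+b\,\psi(u)\big\}+O(\kappa^2).$$

*For these positions, all wealth values lie in $I$.*

**Proof.** $\Psi$ is the sum over paths of weight times first return times $U'(\text{wealth})$.

Consider first the paths that begin with a main edge. Their first return is bounded. The main paths of length $\ell$ have total weight at most $C2^{-\ell/L}$. Along each of them

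$$-C\le\sum ur\le C\ell,$$

by (T1) and (T3), because at most two passages are incomplete. By (5.2), the gains from the positions $\pi$ add up to a number in $[-2\eta,2\eta]$.

If a path leaves by a spring after $\ell$ main edges, its wealth therefore lies in $[z_0-4\eta,\ z_0+3\eta+C\kappa\ell]$. Condition 2.3 gives $|U'(x)|\le Ce^x$ on closed half-lines contained in $I$. If the path leaves by a lever, its wealth is $M+x$ with $-C\kappa^{-3}\le x\le C\kappa^{-3}+C\kappa\ell$, and (5.3) applies. The last two copies of a root at the horizon are treated in the same way. Together these paths contribute at most

$$C\kappa^2\sum_\ell2^{-\ell/L}e^{C\kappa\ell}=O(\kappa^2).$$

On the remaining paths the wealth is (5.5), with $-C\le D\le C\ell$. For $x=z_\sigma+x_v$ and $t\ge-\eta$ we have

$$|U'(x+t)-U'(x)-tU''(x)|\le Ct^2e^{|t|}.$$

We sum this bound with the same geometric weights. For passive $v$, the main edges thus contribute $O(1)$. For active $v$, by (4.1), they contribute

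$$\theta_v-\kappa\,\omega(e)E[(1+e\sigma)rD]+O(\kappa^2).$$

It remains to add the side edges at $v$ itself. By (5.3), the levers contribute $-\gamma_v+O(\kappa^2)$. The spring contributes $s\kappa^{-1}U'(z_0+st)$ in case (a) and $b\,\kappa\,\omega(e)U'(z_0+u)$ in case (b). The constant terms cancel by the definition of $\gamma_v$. □

**Proof of Theorem 5.1.** We show by induction on $m$ that the following holds for all sufficiently small $\kappa$. The plans with horizon $mL$ exist and are tame, and the triple of the root $i$ is $(0,\mu_i^{(m)},g_i^{(m)})$ with

$$|\mu_i^{(m)}|\le C_0\kappa,\qquad g^{(m)}\in K.$$

Here $C_0$ is the constant in the error term of Lemma 5.2(b). For $m=0$ this holds with $g^{(0)}=y$.

For the horizon $(m+1)L$, go through the first $L$ periods backwards and compare with the circuits for the input $g^{(m)}$. Suppose that the later decisions are tame and that the triples of the children of $v$ differ from those in the circuit by $O(\kappa)$.

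If $v$ is passive, Lemma 5.2(a) gives a zero of $\Psi$ within $O(\kappa^4)$ of the target. If $v$ is active, Lemma 5.2(b) and the lower bound on the slope of (4.3) give a zero with $u=u_v(g^{(m)})+O(\kappa)$. In both cases the zero is the unique maximizer, by strict concavity. The triple of $v$ is again correct up to $O(\kappa)$.

Tameness is preserved for small $\kappa$. For (T1) and (T3), this follows from the margins in $B_1$ and (5.1). For (T2), it follows from $t=O(\kappa)$ at passive vertices and from $\max_K|u_v|<\eta$ at vertices with $b=1$.

After $L$ steps we obtain

$$g^{(m+1)}=F(g^{(m)})+O(\kappa),\qquad\vartheta^{(m+1)L}(i)=\kappa e_0\big(F_i(g^{(m)})+O(\kappa)\big).$$

In particular $g^{(m+1)}\in K$. The root is a reset with $e=0$, so Lemma 5.2(b) gives $|\mu_i^{(m+1)}|\le C_0\kappa$ directly. Hence the constants do not grow with $m$, and the induction is complete.

Put $\lambda:=\kappa e_0$. Then $y^{(m)}\in K$ and $y^{(m)}=g^{(m)}+O(\kappa)$, uniformly in $m$ and $y$. Since $F$ is uniformly continuous, the required estimate holds for small $\kappa$. Each decision is the zero of a strictly decreasing function that depends continuously on $y$ and on the later decisions. So $y^{(m)}$ is continuous in $y$. □

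**Corollary 5.3.** *Let $U$ be as in Theorem 5.1. There are a finite market with one stock, a state $1$ and a number $L$ such that, for every $A\subset\{1,2,\dots\}$, some payoff gives*

$$\vartheta^{mL}(1)>0\ \text{ for }m\in A,\qquad\vartheta^{mL}(1)<0\ \text{ for }m\notin A.\tag{5.6}$$

*These payoffs agree at all closed states.*

**Proof.** We use nested intervals as in [12]. Take $n=1$, $\varepsilon=\frac14$, and $f$ with $f(\pm\frac14)=-\frac34$ and $f(\pm\frac12)=\frac34$. Let $J_m:=[\frac14,\frac12]$ if $m=0$ or $m\in A$, and $J_m:=[-\frac12,-\frac14]$ otherwise.

Put $K_0:=J_0$. Suppose that $y\mapsto y^{(m)}$ maps a compact interval $K_m$ onto $J_m$. Then $y^{(m+1)}$ takes a value $\le-\frac12$ and a value $\ge\frac12$ on $K_m$. By continuity it maps some compact subinterval $K_{m+1}$ onto $J_{m+1}$. Any $y\in\bigcap_mK_m$ gives (5.6). □

With Theorem 3.1 we obtain:

**Corollary 5.4.** *Let $U$ be a utility on $\mathbf R$ that satisfies Condition 2.3. Then $\vartheta^T$ exists for all $T$ and converges, in every finite market and for every payoff, if and only if $U$ has constant prudence.*

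## 6. The problem without a terminal payoff

**Theorem 6.1.** *Let $U$ be a utility on $\mathbf R$ that satisfies Condition 2.3, with $\inf U'>0$ and $U''/U'$ bounded. Exactly one of the following holds.*

(a) *Up to a positive affine transformation, $U(x)=cx-e^{-\alpha x}$ with $c,\alpha>0$. Then $\vartheta^T$ converges geometrically in every finite market.*

(b) *For every $A\subset\{1,2,\dots\}$ there are a finite market with one stock, a state $1$ and a number $L$ such that (5.6) holds for the payoff $h\equiv0$.*

**Proof.** Under these hypotheses, constant prudence is equivalent to the form in (a), and Theorem 3.1 applies. So assume that the prudence is not constant.

We can choose $z_-=0$. We can also choose $z_0>0$, because $U'$ is positive and strictly decreasing and so cannot be affine on $(0,\infty)$. Take $f$ as in Corollary 5.3 and $y\in[\frac14,\frac12]$. Since $\inf U'>0$, the levers now have weights $O(\kappa^2)$. Thus

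$$Z_1=\bar\nu+O(\kappa^2),\qquad\bar\nu:=\tfrac12(\nu_++\nu_-).$$

We do not split the root, we set all payoffs to $0$, and we make four changes. Springs and levers are always those belonging to the new targets.

*1. Constant leaves.* Add the former payoff of each constant leaf to the target of the link above it.

*2. Input leaves.* Put $\chi:=\bar\nu/\nu_-$ and $a:=1/(1+2\chi)$. Just before (C3), replace each input leaf by a passive vertex with zero returns and zero position, called a **switch**. Its children are the input leaf and the constant leaves $(-1,0)$ and $(1,0)$, with probabilities $a,a\chi,a\chi$. This multiplies the input by $a$, which we compensate by starting from a circuit for $f(2y/a)$.

In the market, the branch from a switch to the leaf $(-1,0)$ has weight $a\bar\nu$. Replace it by two branches of links with weights $a\nu_\sigma/2$, $\sigma=\pm1$. On branch $\sigma$, the link of depth $L-1$ has the target $z_\sigma+\kappa\sigma y$. It leads to a further link, of depth $L$, which has the opposite target and leads to a closed state. The other targets on these branches are $0$.

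*3. Side edges.* Each spring or lever should end with a payoff $H\ge z_0>0$. Let it lead instead to an open state with two edges to closed states. One edge has weight $1$ and return $1$. The other has return $-\Lambda$ and weight

$$\delta:=\frac{U'(H)}{\Lambda\,U'(-\Lambda H)}\le\frac1\Lambda.$$

The optimal position at this state is exactly $H$, so the first edge reproduces the former payoff.

*4. Timing.* On each main edge entering an open state of depth $L$, including the root, insert an idle state with a single edge of weight $1$ and return $0$. Passages now have length $L+1$, and we use horizons that are multiples of $L+1$. Every trade in change 3 is then completed by the horizon.

We normalize the weights as before and check that Lemma 5.2 remains valid.

Since $U''/U'$ is bounded, an edge with return $-\Lambda$, preceded by gains $x$, enters $\Psi$ through

$$\delta\,U'(-\Lambda H+x)\le U'(z_0)e^{Cx^-}/\Lambda.$$

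For tame decisions $x\ge-C\kappa^{-3}$. If $\Lambda$ is large enough, depending on $\kappa$ but not on $y$ or the horizon, all these edges together change $\Psi$ and the numbers $Z_v$ by $O(\kappa^2)$.

Part (a) of the lemma only needs the main edges to contribute $O(1)$, and this is still true. So all passive states, including the new links, meet their targets up to $O(\kappa^4)$.

Part (b) sees change 2 only through the weighted distribution of wealth at the switches. There are two cases.

* If the horizon lies beyond the current passage, the opposite trades cancel. The two new branches put weight $a\bar\nu$ on wealth $0$, as did the leaf they replace.
* If the horizon is at the end of the current passage, the root puts weight $a\bar\nu$ on wealth $0$. The new branches put weights $a\nu_\sigma/2$ on $z_\sigma+\kappa\sigma y$. Thus the root acts as the constant leaf, and the new branches act as the input leaf.

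These descriptions are correct up to $O(\kappa^2)$ in the weights and $O(\kappa^4)$ in wealth. Summed with the geometric weights in the proof of Lemma 5.2, the errors are $O(\kappa^2)$.

The proof of Theorem 5.1 therefore applies, with $L+1$ in place of $L$. For small $\kappa$, the signs of all targets are constant on $y\in[\frac14,\frac12]$, so the market depends continuously on $y$. The proof of Corollary 5.3 now gives (b). □

## 7. The role of Condition 2.3

The quadratic utility loses the turnpike property under every small nonzero smooth perturbation with compact support. The exponential utility can be perturbed without losing it.

**Proposition 7.1.** *Let $U'(x)=e^{-x}(1+\epsilon\cos x)$ with $0<\epsilon\le1/250$. The prudence of $U$ is not constant, but $\vartheta^T$ converges geometrically in every finite market and for every payoff.*

**Proof.** We have $U''(x)=-e^{-x}(1+\epsilon(\cos x+\sin x))$, which gives the first claim. Normalize $U(\infty)=0$, so that $-U(x)$ is comparable to $e^{-x}$. The plans exist by (2.1).

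The first $T$ decisions for the horizon $T+1$ solve the $T$-period problem with a bounded terminal claim that depends on $(X_T,X_{T+1})$. Let $H$ run along the segment from $h(X_T)$ to this claim, and denote derivatives along the segment by dots. Then $\dot H$ is bounded and vanishes on $\{\tau\le T\}$.

Comparison with zero positions bounds $E_t[e^{-W_t}]$ from above. Jensen's inequality bounds it from below, and the gains are bounded, as in part c) of the proof of Theorem 3.1. So the probability $\tilde P$ with density proportional to $e^{-W_0}$ has transition probabilities at least $p_{ij}/C$ up to time $T$. Hence $\|\dot H\|\le C\rho^T$ in $L^2(\tilde P)$, for some $\rho<1$.

Put $d_t:=\dot\vartheta_t^\top R_{t+1}$, $\delta_t^2:=\tilde E_t[d_t^2]$ and $\Sigma^2:=\sum_{t<T}\tilde E[d_t^2]$. Since $|\dot\vartheta_0|\le C\Sigma$, it suffices to prove $\Sigma^2\le2\|\dot H\|^2$.

Let $N_t:=\tilde E_t[e^{\mathrm iW_0}]$ and $n_t^2:=\tilde E_t[|N_{t+1}-N_t|^2]$. Note that $W_0-W_t$ is known at time $t$. The first-order condition $\tilde E_t[(1+\epsilon\cos W_t)d_t]=0$ therefore gives

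$$|\tilde E_t[d_t]|\le n_t\delta_t,\qquad|\tilde E_t[N_{t+1}d_t]|\le2n_t\delta_t.$$

We argue as for Fefferman's inequality [9]. Since $\tilde E_t[\sum_{s\ge t}n_s^2]\le1$, summation by parts and Doob's inequality give $\tilde E[\sum_tY_t^2n_t^2]\le4\|Y_T\|^2$ for every martingale $Y$. By duality, $\|\sum_tn_t\delta_t\|\le2\Sigma$. Splitting into martingale and drift parts, we get for adapted complex $\zeta_t$ with $|\zeta_t|\le1$

$$\Big\|\max_t\Big|\sum_{s<t}\zeta_sd_s\Big|\Big\|\le4\Sigma.$$

With $D_t:=\sum_{s<t}d_s$ we have $\dot W_t=\dot H+D_T-D_t$. Treating $\dot H+D_T$ and $D_t$ separately, we obtain

$$\Big|\sum_t\tilde E[e^{\mathrm iW_t}\dot W_td_t]\Big|\le4\Sigma(\|\dot H\|+4\Sigma)+16\Sigma^2.$$

On the other hand, $\sum_t\dot W_td_t=\dot HD_T+\frac12D_T^2+\frac12\sum_td_t^2$. The differentiated first-order conditions read

$$\tilde E\big[(1+\epsilon(\cos W_t+\sin W_t))\,\dot W_td_t\big]=0.$$

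Summing them gives

$$\tfrac12(\Sigma^2-\|\dot H\|^2)\le\sqrt2\,\epsilon\,(4\Sigma\|\dot H\|+32\Sigma^2).$$

If $\Sigma\ge\|\dot H\|$, the right side is at most $\Sigma^2/4$. Thus $\Sigma^2\le2\|\dot H\|^2$ in every case. □
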